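\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\SO}{\mathrm{SO}(k)}
\newcommand{\tp}{^{\top}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ave}{\operatorname*{ave}}

\title{\sc The Price of Identification Constraints\\ in Independent Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Independent Component Analysis (ICA), inference on the entries of a $k\times k$ mixing matrix requires a rule for ordering its columns. The $R$-estimators of Ilmonen and Paindaveine (2011) and Hallin and Mehta (2015) are built on such a rule, whose discontinuities form a null set and play no role in pointwise asymptotics. When order is ignored, a sample size $n$ of order $k$ is known to suffice for orthogonal mixing, under moment and kurtosis conditions. We show that the ordered problem is much harder. Suppose that the component densities have unit variances and bounded Fisher informations, and that the mixing matrix is a uniformly distributed rotation. Every estimator of the Ilmonen--Paindaveine parameter, even one that knows the densities, then misses some column by more than $\pi/8$ with probability at least of order $\min\{1,(k^3\log k/n)^{1/2}\}$. That probability tends to one if $n=o(k^3\log k)$. For an arbitrary ordering rule, the same statements hold with $k^2\log k$ in place of $k^3\log k$. Both bounds are attained, up to constants and with unspecified densities, if fourth moments are bounded and all components but possibly one are uniformly non-Gaussian. The second is attained by a randomized rule, uniformly over all nonsingular mixing matrices. No claim is made about computational cost.
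\end{abstract}

\section{Introduction}

\subsection{Identification constraints in ICA}

In an independent component model with at most one Gaussian source, the distribution of the observations determines the $k$ lines spanned by the columns of the mixing matrix $\Lambda$. It does not determine their order. This can be dealt with in two ways. One may regard the unordered set of lines as the object of interest, and use a permutation-invariant loss such as the Amari error. Or one may select a representative $L=\Pi(\Lambda)$ in each equivalence class, and estimate that. Some such selection is needed as soon as one reports a standard error for an entry of the matrix, or speaks of the effect of ``the second source.''

For the first problem, the role of the dimension is well understood. Auddy and Yuan (2023) consider orthogonal $\Lambda$, with bounded moments of order $8+\epsilon$ and excess kurtoses bounded away from zero. They show that the minimax angular error over the $k$ unordered columns is of order $(k/n)^{1/2}$, so that the required sample size is of order $k$.

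For the second problem, the available theory concerns fixed $k$ and fixed $\Lambda$. Ilmonen and Paindaveine (2011) order the columns greedily, row after row, and obtain signed-rank estimators of the resulting $L$ under symmetric densities. Hallin and Mehta (2015) remove the symmetry assumption. Their $R$-estimators of the same $L$ are asymptotically normal, and semiparametrically efficient at a reference density. The same ordering is used for structural vector autoregressions by Lanne et al.\ (2017). Hallin and Mehta point out that it is discontinuous where ties occur, and regard this as harmless because ties form a null set. Other authors have stressed the drawbacks of such conventions. Hamilton et al.\ (2007) give examples where a poor normalization distorts finite-sample inference, and Dym et al.\ (2024) show that many group actions admit no continuous choice of representatives. To the best of our knowledge, the number of observations that an identification constraint costs in ICA has not been determined, whether for the greedy rule or for the best possible one.

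We determine both, up to constant factors. Under Assumptions (A1)--(A2) below, and for a uniformly distributed rotation $\Lambda$, locating all columns of $L$ to within a fixed angle requires
\[
n\asymp k^3\log k\quad\text{for the greedy rule},\qquad
n\asymp k^2\log k\quad\text{for the best rule}.
\]
The first statement limits any improvement of $R$-estimation: better scores, better preliminary estimators, further iterations, and even full knowledge of the densities cannot bring the sample size below order $k^3\log k$. The second says that changing the constraint saves a factor $k$, and no more. There is also a consequence in fixed dimension. Averaged over rotations, the mean squared error of every estimator of the greedy $L$ is at least of order $n^{-1/2}$, rather than $n^{-1}$.

The proof for the greedy rule transports probability mass across near-ties in the rows of a random rotation. The results for general rules adapt ideas from theoretical computer science. Hopkins et al.\ (2024) relate the sample complexity of replicable mean estimation to the surface area of tilings of Euclidean space. Tilings with small surface area were constructed by Kindler et al.\ (2008) and Alon and Klartag (2009), using the shared rejection sampling of Kleinberg and Tardos (2002) and Holenstein (2007). We use that device on the orthogonal group.

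\subsection{Notation, loss, and assumptions}

Let $k\ge3$, and let
\[
X_i=\mu+\Lambda Z_i,\qquad i=1,\dots,n,
\]
where $\Lambda$ is nonsingular and the $Z_i$ are i.i.d., with independent components having densities $f=(f_1,\dots,f_k)$. Throughout, each $f_j$ has mean zero and variance one. Hallin and Mehta also assume finite variances, so that this standardization is only a reparametrization, and it leaves their $L$ unchanged. We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and Frobenius norms, $e_j$ for the canonical basis vectors, $\mathcal Q$ for the group of signed permutation matrices, and $dU$ for Haar probability measure on $\SO$.

A \emph{normalization} is a Borel map $\Pi$ on the nonsingular matrices such that $\Pi(\Lambda)$ is obtained by permuting the columns of $\Lambda$ and multiplying them by nonzero constants, and such that $\Pi(\Lambda)$ is unchanged when the columns of $\Lambda$ are permuted. When $f_1=\dots=f_k$ and $\mu=0$, any measurable rule that reads the order from the distribution of $X_1$ is of this type.

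The Ilmonen--Paindaveine normalization $\Pi_0$ first scales the columns to unit length. For $i=1,2,\dots$, it then puts in position $i$ the remaining column whose $i$th entry is largest in absolute value. Finally, it rescales the columns so that the diagonal consists of ones. On the null set where this fails to be well defined, any convention may be used.

Denote by $\angle(x,y)\in[0,\pi/2]$ the angle between the lines spanned by $x$ and $y$, with $\angle(0,y):=\pi/2$. The \emph{failure probability} of an estimator $\hat L$ of $\Pi(\Lambda)$, and its average over rotations, are
\begin{align*}
p(\hat L;\Pi,\Lambda,f)&:=\PP\Big[\max_j\angle\big(\Lambda^{-1}\hat Le_j,\ \Lambda^{-1}\Pi(\Lambda)e_j\big)>\pi/8\Big],\\
\bar p(\hat L;\Pi,f)&:=\int_{\SO}p(\hat L;\Pi,U,f)\,dU .
\end{align*}
This is a lenient criterion: signs and scales are ignored, and errors of $22.5$ degrees are tolerated. For orthogonal $\Lambda$, the factors $\Lambda^{-1}$ can be dropped. We set $\mu=0$ in the lower bounds; the estimators in the upper bounds are location-invariant.

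The lower bounds only require that
\begin{enumerate}
\item[(A1)] each $f_j$ is absolutely continuous, with $\mathcal I_{f_j}:=\int (f_j')^2/f_j\le\mathcal I<\infty$.
\end{enumerate}
Since $\mathcal I_{f_j}\ge1$, with equality at the Gaussian,
\[
n_*:=1+n(\mathcal I-1)\le \mathcal I n
\]
acts as an effective sample size. For the upper bounds, let $\psi_j$ be the principal logarithm of the characteristic function of $f_j$, which is well defined on $[-1,1]$. We assume that, for some $m_4<\infty$ and $\eta_0>0$,
\begin{enumerate}
\item[(A2)] $\int z^4f_j(z)\,dz\le m_4$ for all $j$, and $\max_{|x|\le1/4}|\psi_j''(x)+1|\ge\eta_0$ for all $j$ but at most one.
\end{enumerate}
That maximum vanishes only at the Gaussian. Both assumptions therefore hold, with constants free of $k$, when the $f_j$ come from a fixed finite list of non-Gaussian densities with finite fourth moments and finite Fisher informations. Examples are the skew-$t_5$ and skew Laplace densities in the simulations of Hallin and Mehta.

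The letters $c,C$ stand for positive absolute constants, and $c',C'$ for positive constants depending only on $\mathcal I,m_4,\eta_0$. Their values may change from line to line. Proofs are collected in the Appendix.

\section{Lower bounds}

\subsection{The Ilmonen--Paindaveine normalization}

Informally, the two largest entries in a row of a random rotation differ by about $(k\log k)^{-1/2}$. The greedy rule inspects $k$ rows, so that its closest comparison is decided by a margin of about $(k^3\log k)^{-1/2}$. A margin much smaller than $n^{-1/2}$ cannot be resolved from the sample. The next proposition turns this into a bound for all estimators.

\begin{proposition}\label{p:greedy}
Let (A1) hold, and put $x_0:=(k^3\log k/n_*)^{1/2}$. Every estimator $\hat L$, possibly depending on $f$, satisfies
\[
\bar p(\hat L;\Pi_0,f)\ \ge\ \max\big\{c\min(1,x_0),\ 1-Cx_0^{-1/4}\big\}.
\]
In particular, $\bar p(\hat L;\Pi_0,f)\to1$ if $\mathcal I$ is bounded and $n=o(k^3\log k)$.
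\end{proposition}

The columns of $\Pi_0(U)$ have length at least one, so that failure entails $\|\hat L-\Pi_0(U)\|\ge\sin(\pi/8)$. This gives the following corollary.

\begin{corollary}\label{c:mse}
Under (A1), every estimator satisfies
\[
\int_{\SO}\EE\min\big\{1,\|\hat L-\Pi_0(U)\|^2\big\}\,dU\ \ge\ c\min(1,x_0).
\]
\end{corollary}

For fixed $k$ and $\mathcal I>1$, the right-hand side is of order $n^{-1/2}$. The root-$n$ convergence in Proposition 3.1 of Hallin and Mehta therefore cannot be strengthened to convergence at that rate in averaged mean square, even with a truncated loss. There is no conflict with their pointwise statement. Nor does the bound apply to each individual matrix: the one used in their simulations, for instance, is far from all ties. Proposition~\ref{p:greedy} shows that such comfortable margins are atypical among rotations when $k$ is large.

\subsection{Arbitrary normalizations}

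One may hope to remove the difficulty by a better choice of $\Pi$. Every normalization, however, cuts $\SO$ into cells of measure at most $2/k!$, and sets that small have large boundaries.

\begin{proposition}\label{p:any}
Let (A1) hold, and put $x_1:=(k^2\log k/n_*)^{1/2}$. For every normalization $\Pi$ and every estimator $\hat L$, both possibly depending on $f$ and $n$,
\begin{enumerate}
\item[(i)] $\bar p(\hat L;\Pi,f)\ge\max\{c\min(1,x_1),\ 1-Cx_1^{-1/2}\}$;
\item[(ii)] $\sup_{U\in\SO}p(\hat L;\Pi,U,f)\ge1/2$.
\end{enumerate}
\end{proposition}

Part (ii) is a statistical form of the familiar topological obstruction to continuous normalization. It shows that a useful upper bound must average over $\Lambda$, or over a random choice of $\Pi$.

\section{Rate-optimal estimation of the normalized mixing matrix}

We assume $n>k$ in this section; for $n\le k$, the upper bounds are trivial.

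\subsection{A preliminary estimator}

Let $\hat\phi$ be the empirical characteristic function of the sample, and $\hat\Sigma$ its covariance matrix. For $t\in\R^k$ and $S\subset\{1,\dots,k\}$, let $t_S$ be $t$ with the coordinates outside $S$ set to zero. Define
\begin{equation}\label{e:crit}
K(B):=\sqrt k\,\max_S\max_{|t|\le1/2}\big|\hat\phi(B\tp t)-\hat\phi(B\tp t_S)\,\hat\phi(B\tp t_{S^c})\big|+\|B\hat\Sigma B\tp-I\| .
\end{equation}
This is a supremum version of the criteria of Eriksson and Koivunen (2003) and Chen and Bickel (2005). It is continuous and almost surely coercive, and hence admits a measurable minimizer.

To select one equivariantly, put $T:=(X_2-X_1,\dots,X_{k+1}-X_1)$, take a measurable minimizer $B_0$ for the sample $T^{-1}(X_i-X_1)$, and let $\hat B:=B_0T^{-1}$. Set $\hat\Lambda:=\hat B^{-1}$, or $\hat\Lambda:=T$ if $\hat B$ is singular. Then $\Lambda^{-1}\hat\Lambda$ is a function of $Z_1,\dots,Z_n$ alone.

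\begin{proposition}\label{p:prelim}
Under (A2), for all $\mu$ and all nonsingular $\Lambda$,
\[
\EE\min\Big\{1,\ \min_{Q\in\mathcal Q}\|\Lambda^{-1}\hat\Lambda Q-I\|\Big\}\le C'k/\sqrt n .
\]
\end{proposition}

\subsection{Estimation under the Ilmonen--Paindaveine normalization}

Write $\mathcal O(\Lambda):=\Lambda(\Lambda\tp\Lambda)^{-1/2}$ for the orthogonal polar factor of $\Lambda$. Note that $\mathcal O(U\Lambda V)=U\mathcal O(\Lambda)V$ for orthogonal $U$ and $V$. The next result shows that the rate in Proposition~\ref{p:greedy} is exact, logarithm included.

\begin{proposition}\label{p:greedyup}
Under (A2), $\hat L:=\Pi_0(\mathcal O(\hat\Lambda))$ satisfies $\bar p(\hat L;\Pi_0,f)\le C'(k^3\log k/n)^{1/2}$.
\end{proposition}

\subsection{An optimal normalization}

The greedy rule takes $k-1$ separate decisions, any of which can be a near-tie. We order all columns at once instead, by aligning them with a reference basis taken from a random list. For an orthogonal matrix $W$, let
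\[
h(W):=\min_jW_{jj}-\max_{i\ne j}|W_{ij}| .
\]
If $h(W)>0$, the entry of largest absolute value in each row is diagonal and positive. Hence $h(WQ)>0$ for at most one $Q\in\mathcal Q$. We need a density that lives on $\{h>0\}$ and varies slowly.

\begin{lemma}\label{l:q}
There exists a Lipschitz probability density $q$ on $\SO$ that vanishes outside $\{h>0\}$ and satisfies $\int\|\nabla q\|\,dU\le Ck\sqrt{\log k}$.
\end{lemma}

Extend $q$ by zero to $\mathrm O(k)$. Let $\omega=(V_l,T_l)_{l\ge1}$ consist of independent variables, with $V_l$ Haar distributed on $\mathrm O(k)$ and $T_l$ uniform on $(0,\max q)$. Say that $(l,Q)$ \emph{accepts} the orthogonal matrix $U$ if $T_l<q(V_l\tp UQ)$. For each $l$, at most one $Q\in\mathcal Q$ does so. Let $Q_\omega(\Lambda)$ be the $Q$ in the first pair that accepts $\mathcal O(\Lambda)$, and define
\[
\Pi_\omega(\Lambda):=\Lambda\,Q_\omega(\Lambda).
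\]
The list $\omega$ is drawn once, independently of the data. Its distribution depends only on $k$.

\begin{proposition}\label{p:random}
Almost surely, $\Pi_\omega$ is a normalization, is invariant under signed permutations of the columns, and uses only finitely many terms of $\omega$. Moreover, for every nonsingular $\Lambda$,
\begin{enumerate}
\item[(i)] $Q_\omega$ is almost surely constant in a neighborhood of $\Lambda$;
\item[(ii)] $\PP\big[Q_\omega(\Lambda(I+E))\ne Q_\omega(\Lambda)\big]\le C\sqrt{\log k}\,\|E\|$ whenever $\|E\|\le1/3$;
\item[(iii)] under (A2), $\EE_\omega\,p\big(\Pi_\omega(\hat\Lambda);\Pi_\omega,\Lambda,f\big)\le C'(k^2\log k/n)^{1/2}$.
\end{enumerate}
\end{proposition}

No condition number appears in these bounds. By (i), the Delta method is almost surely available at any given $\Lambda$, including those where $\Pi_0$ has a tie. Part (ii) is not tied to $\hat\Lambda$: the perturbation may equally come from an $R$-estimator, rescaled to unit residual variances.

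Proposition~\ref{p:any}(i) holds for each realization of a random normalization. Fubini's theorem and Proposition~\ref{p:random}(iii) thus give the minimax rate over normalizations and estimators jointly.

\begin{corollary}\label{c:minimax}
Let $\mathcal F$ be a nonempty class of $k$-tuples satisfying (A1) and (A2) with common constants. Then
\[
c'\min\Big\{1,\sqrt{\frac{k^2\log k}{n}}\Big\}\le
\inf_{\Pi,\hat L}\ \sup_{\mu,\Lambda,\,f\in\mathcal F}\ \EE_\Pi\,p(\hat L;\Pi,\Lambda,f)
\le C'\min\Big\{1,\sqrt{\frac{k^2\log k}{n}}\Big\},
\]
where the infimum is over all random normalizations independent of the sample, and all estimators, which may depend on the normalization drawn. For each fixed $f\in\mathcal F$, the same bounds hold for $\inf_{\Pi,\hat L}\bar p(\hat L;\Pi,f)$ with $\Pi$ nonrandom.
\end{corollary}

The constructions in this section serve to show that the lower bounds cannot be improved. We have not optimized the constants, and we do not claim that $\hat\Lambda$ or $\Pi_\omega$ can be computed in polynomial time.

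\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Alon, N. and Klartag, B. (2009). Economical toric spines via Cheeger's inequality. \emph{J. Topol. Anal.} 1.
\item Anderson, G., Guionnet, A. and Zeitouni, O. (2010). \emph{An Introduction to Random Matrices}. Cambridge University Press.
\item Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.
\item Bakry, D. and Ledoux, M. (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123.
\item Chen, A. and Bickel, P. (2005). Consistent independent component analysis and prewhitening. \emph{IEEE Trans. Signal Process.} 53.
\item Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms} 22.
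\item Dym, N., Lawrence, H. and Siegel, J. (2024). Equivariant frames and the impossibility of continuous canonicalization. \emph{ICML}; arXiv:2402.16077.
\item Eriksson, J. and Koivunen, V. (2003). Characteristic-function-based independent component analysis. \emph{Signal Processing} 83.
\item Hallin, M. and Mehta, C. (2015). $R$-estimation for asymmetric independent component analysis. \emph{J. Amer. Statist. Assoc.} 110; arXiv:1304.3073.
\item Hamilton, J., Waggoner, D. and Zha, T. (2007). Normalization in econometrics. \emph{Econometric Rev.} 26.
\item Holenstein, T. (2007). Parallel repetition: simplifications and the no-signaling case. \emph{STOC}.
\item Hopkins, M., Impagliazzo, R., Kane, D., Liu, S. and Ye, C. (2024). Replicability in high dimensional statistics. \emph{FOCS}.
\item Ilmonen, P. and Paindaveine, D. (2011). Semiparametrically efficient inference based on signed ranks in symmetric independent component models. \emph{Ann. Statist.} 39.
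\item Kagan, A., Linnik, Yu. and Rao, C.R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.
\item Kindler, G., O'Donnell, R., Rao, A. and Wigderson, A. (2008). Spherical cubes and rounding in high dimensions. \emph{FOCS}.
\item Kleinberg, J. and Tardos, \'E. (2002). Approximation algorithms for classification problems with pairwise relationships. \emph{J. ACM} 49.
\item Lanne, M., Meitz, M. and Saikkonen, P. (2017). Identification and estimation of non-Gaussian structural vector autoregressions. \emph{J. Econometrics} 196.
\item Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Li, R.-C. (1997). Relative perturbation bounds for the unitary polar factor. \emph{BIT} 37.
\item Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. \emph{Geometric Aspects of Functional Analysis}. Springer.
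\end{list}}

\appendix
\section{Supplemental material: Proofs}

\subsection{Preliminaries}

A tangent vector $UA$ to $\SO$ at $U$ is identified with the skew-symmetric matrix $A$, and has length $\|A\|$. Geodesics are the curves $Ue^{tA}$, and $\dist$ denotes geodesic distance. Thus $\|U-V\|\le\dist(U,V)$ and $\angle(Ue_j,Ve_j)\le\dist(U,V)$. The Ricci curvature equals $(k-2)/4$ (Anderson et al.\ 2010, Appendix F). We use the following known facts.
\begin{enumerate}
\item[(F1)] Let $\nu\propto e^{-V}dU$ be a probability measure, with $V$ smooth and $\mathrm{Ric}+\mathrm{Hess}\,V\ge\kappa>0$. The open $r$-neighborhood $B^r$ of a Borel set $B$ satisfies $\nu(B^r)\ge\Phi(\Phi^{-1}(\nu(B))+r\sqrt\kappa)$, where $\Phi$ is the standard normal distribution function (Bakry and Ledoux 1996). Also, $\nu(F-\int F\,d\nu\ge t)\le e^{-\kappa t^2/2}$ for $1$-Lipschitz $F$ and $t>0$; this holds with $\kappa=1$ for standard Gaussian measure (Ledoux 2001).
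\item[(F2)] If $W$ is the sum of the squares of $d$ coordinates of a uniform unit vector in $\R^k$, then $\PP[|W-d/k|>d/(4k)]\le2e^{-cd}$ (Dasgupta and Gupta 2003).
\item[(F3)] A centered Gaussian $d$-vector whose coordinate differences have variances at least one has expected maximum at least $c\sqrt{\log d}$ (Sudakov's inequality; Ledoux and Talagrand 1991).
\end{enumerate}

Given a normalization $\Pi$, let $\sigma_U$ be the permutation such that $\Pi(U)e_j$ is proportional to $Ue_{\sigma_U(j)}$ for all $j$. Put $\mathcal A_\sigma:=\{U\in\SO:\sigma_U=\sigma\}$. The statistical model enters the lower bounds only through the next lemma.

\begin{lemma}\label{l:soft}
Let (A1) hold, and put $\ell:=3\sqrt{n_*}$. For every estimator $\hat L$, there are $\ell$-Lipschitz functions $s_\sigma:\SO\to[0,1]$, indexed by the permutations, such that $\sum_\sigma s_\sigma\le1$ and
\[
1-p(\hat L;\Pi,U,f)\le s(U):=s_{\sigma_U}(U).
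\]
\end{lemma}

\begin{proof}
Let $r(z):=\prod_jf_j^{1/2}(z_j)$ and $\varphi_j:=-f_j'/f_j$, and let $(\zeta_1,\dots,\zeta_k)$ have density $r^2$. Under (A1), $r$ has a weak gradient in $L^2$, $\EE\varphi_j(\zeta_j)=0$, and $\EE\varphi_j(\zeta_j)\zeta_j=1$. For skew-symmetric $A$,
\[
4\int\langle\nabla r(z),Az\rangle^2dz=\EE\Big(\sum_{a\ne b}A_{ab}\varphi_a(\zeta_a)\zeta_b\Big)^2=\sum_{a\ne b}A_{ab}^2(\mathcal I_{f_a}-1)\le(\mathcal I-1)\|A\|^2,
\]
since terms with different unordered pairs $\{a,b\}$ are uncorrelated. The flow $e^{-tA}$ preserves Lebesgue measure. Integrating along it gives $\|r\circ e^{-A}-r\|_{L^2}\le\frac12\sqrt{\mathcal I-1}\,\|A\|$. Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. The laws of the sample under $U$ and $V$ are therefore within $\frac12\sqrt{n(\mathcal I-1)}\dist(U,V)$ in total variation.

Let $\chi$ equal one on $[0,\pi/8]$, zero on $[\pi/4,\infty)$, and be linear in between. Define
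\[
s_\sigma(U):=\EE_U\,\chi\Big(\max_j\angle(\hat Le_j,Ue_{\sigma(j)})\Big).
\]
No line makes an angle less than $\pi/4$ with each of two orthogonal lines. So at most one $\sigma$ has a nonzero integrand, and $\sum s_\sigma\le1$. The integrand is $(8/\pi)$-Lipschitz in $U$. Hence $s_\sigma$ has Lipschitz constant at most $8/\pi+\frac12\sqrt{n(\mathcal I-1)}\le\ell$. Finally, the integrand for $\sigma_U$ equals one when $\hat L$ does not fail.
\end{proof}

\subsection{Proof of Proposition \ref{p:any}}

Write $\nu$ for Haar measure. The right translates of $\mathcal A_\sigma$ by the even permutation matrices are disjoint, so that $\nu(\mathcal A_\sigma)\le2/k!$.

Define $a$ by $\Phi(-a)=2/k!$; since $k\ge3$, we have $a\ge c\sqrt{k\log k}$. For $0\le b\le a$,
\[
\Phi(-a+b)\ge\Phi(-a)+b\,\Phi'(a)\ge(1+ab)\Phi(-a).
\]
By log-concavity, $\Phi(y+b)/\Phi(y)$ is nonincreasing in $y$. Taking $b=\min\{a,r\sqrt{k-2}/2\}$, we obtain from (F1) that
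\begin{equation}\label{e:expand}
\nu(B^r)\ge\big(1+crk\sqrt{\log k}\big)\nu(B)\qquad\text{if }\nu(B)\le2/k!\text{ and }0<r\le1 .
\end{equation}
For $0<\eta<t<1$, the $(\eta/\ell)$-neighborhood of $\mathcal A_\sigma\cap\{s>t\}$ is contained in $\{s_\sigma>t-\eta\}$. Summing (\ref{e:expand}) over $\sigma$ gives
\begin{equation}\label{e:levels}
(1+c\eta x_1)\,\nu(s>t)\le\sum_\sigma\nu(s_\sigma>t-\eta).
\end{equation}

For $t=3/4$ and $\eta=1/4$, the sets on the right are disjoint. Thus $\nu(s\le3/4)\ge c\min(1,x_1)$, and $\bar p\ge\int(1-s)\,dU\ge c\min(1,x_1)$.

Integrating (\ref{e:levels}) over $t\in(\eta,1)$ gives $(1+c\eta x_1)\int(s-\eta)_+dU\le1$. Hence $1-\bar p\le\eta+C/(\eta x_1)$. The choice $\eta=x_1^{-1/2}$ completes the proof of (i), the second bound being trivial for $x_1\le1$.

If (ii) failed, then $s>1/2$ everywhere. The disjoint open sets $\{s_\sigma>1/2\}\supset\mathcal A_\sigma$ would cover the connected space $\SO$. Only one $\mathcal A_\sigma$ could then be nonempty, contradicting $\nu(\mathcal A_\sigma)\le1/3$. \hfill$\square$

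\subsection{Proof of Proposition \ref{p:greedy}}

We need a two-sided estimate for near-ties in a Gaussian vector. Its upper half is in the spirit of the bound of Nazarov (2003) on the Gaussian perimeter of polytopes.

\begin{lemma}\label{l:gap}
Let $g$ be standard Gaussian on a subspace of $\R^k$ with orthogonal projector $P$. Let $S$ be a set of at least two indices, and suppose that, for some $w>0$ and all distinct $a,b\in S$,
\[
w\le P_{aa}-|P_{ab}|,\qquad P_{aa}+|P_{ab}|\le3w .
\]
Let $M$ be the largest of the $|g_a|$, $a\in S$, and let $\gamma$ be the difference between the largest and the second largest. Then, for $t>0$,
\[
\PP[\gamma\le3wt]\ge1-\EE e^{-tM},\qquad \PP[\gamma\le wt]\le t\,\EE M+3wt^2/2 .
\]
\end{lemma}

\begin{proof}
For $a\in S$ and $\epsilon=\pm1$, let $\mathcal C_{a\epsilon}$ be the cone on which all linear forms $\epsilon g_a\pm g_b$, $b\in S\setminus\{a\}$, are positive. These cones partition the subspace up to a null set. On $\mathcal C_{a\epsilon}$, $\gamma$ is the smallest of those forms. Translation by $t\epsilon Pe_a$ increases each form by an amount in $[wt,3wt]$, so that
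\[
\mathcal C_{a\epsilon}\cap\{\gamma>3wt\}\ \subset\ \mathcal C_{a\epsilon}+t\epsilon Pe_a\ \subset\ \mathcal C_{a\epsilon}\cap\{\gamma>wt\}.
\]
The middle set has probability $\EE[1_{\mathcal C_{a\epsilon}}\exp(-tM-t^2P_{aa}/2)]$. Summing over $(a,\epsilon)$ gives $\PP[\gamma>3wt]\le\EE e^{-tM}$ and $\PP[\gamma>wt]\ge\EE e^{-tM-3wt^2/2}$. Both claims follow.
\end{proof}

The following notation is also used in Section~\ref{s:up}. Let $U$ be Haar distributed, with rows $u_1,\dots,u_k$, and take $\Pi=\Pi_0$. For $i\le k-1$, let $P_i$ project onto the orthogonal complement of $u_1,\dots,u_{i-1}$, which has dimension $d_i:=k-i+1$. Let $S_i$ be the set of the $d_i$ columns not selected in the first $i-1$ rows. For $v\in\R^k$, let $M_i(v)$ be the largest of the $|v_a|$, $a\in S_i$, and $\gamma_i(v)$ its excess over the second largest.

Take $\rho_i\sim\chi_{d_i}$, independent of each other and of $U$. Put $g_i:=\rho_iu_i$, and let $\mathcal G_i$ be the $\sigma$-field generated by $g_1,\dots,g_i$. Given $\mathcal G_{i-1}$, both $P_i$ and $S_i$ are fixed, and $g_i$ is standard Gaussian on the range of $P_i$.

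We may assume that $k$ exceeds an absolute constant. Otherwise $x_0\le Cx_1\le C$, and the result follows from Proposition~\ref{p:any}.

\medskip\noindent\emph{Step 1: near-ties are frequent.}
Let $m:=\lfloor k/16\rfloor$ and $0<t\le(\log k)^{-1/2}$. For $i\le m$, define
\[
G_i:=\Big\{\max_a\sum_{l<i}U_{la}^2\le\frac14\Big\},\qquad
B_i:=G_i\cap\big\{\gamma_i(g_i)<t/2,\ M_i(g_i)>t,\ |g_i|\ge\sqrt k/2\big\}.
\]
The events $G_i\in\mathcal G_{i-1}$ decrease, and $B_i\in\mathcal G_i$. The function $(\sum_{l<m}U_{la}^2)^{1/2}$ is $1$-Lipschitz with mean at most $1/4$. By (F1), $\PP(G_m^c)\le ke^{-ck}\le1/2$.

Condition on $\mathcal G_{i-1}$, and suppose that $G_i$ holds. Then $(P_i)_{aa}\in[3/4,1]$ and $|(P_i)_{ab}|\le1/4$ for $a\ne b$. So Lemma~\ref{l:gap} applies with $w=1/2$, and each $g_{ia}\pm g_{ib}$ has variance at least one. By (F3) and Gaussian concentration, $M_i(g_i)\ge c\sqrt{\log k}$ with probability at least $1/2$. The lemma, with $t/4$ in place of $t$, shows that $\gamma_i(g_i)<t/2$ with probability at least $ct\sqrt{\log k}$.

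The other two requirements cost little. The event $M_i(g_i)\le t$ has probability at most $t$. The variable $g_{ia}\pm g_{ib}$ is independent of the component of $g_i$ orthogonal to $P_i(e_a\pm e_b)$. A union bound over pairs and signs then shows that $\{\gamma_i(g_i)<t/2,\ |g_i|<\sqrt k/2\}$ has probability at most
\[
k^2t\,\PP[\chi_{d_i-1}<\sqrt k/2]\le k^2te^{-ck}.
\]
For large $k$, we conclude that $\PP[B_i\mid\mathcal G_{i-1}]\ge(\lambda/m)1_{G_i}$, where $\lambda:=ckt\sqrt{\log k}$.

Let $N_i:=\sum_{l\le i}1_{B_l}$ and $N:=N_m$. For an integer $J\ge1$,
\[
\EE\min(N,J)=\sum_{i\le m}\PP[B_i,\ N_{i-1}<J]\ge\lambda\,\PP[G_m,\ N<J].
\]
Using this with $J=1$, and then with general $J$, we obtain
\begin{equation}\label{e:count}
\PP[N\ge1]\ge\frac{\lambda}{2(1+\lambda)},\qquad \PP[N<J]\le\frac J\lambda+ke^{-ck}.
\end{equation}

\medskip\noindent\emph{Step 2: moving across a near-tie.}
For $i\le m$, $a\le k$ and $\epsilon=\pm1$, define a transformation $\mathcal T=\mathcal T_{ia\epsilon}$ of $(U,\rho)$ as follows. Replace $g_i$ with
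\[
\tilde g_i:=g_i-t\epsilon P_ie_a .
\]
Keep the other radii. Apply to all rows the rotation, in the plane spanned by $g_i$ and $\tilde g_i$, that takes $u_i$ to $\tilde g_i/|\tilde g_i|$. This rotation fixes $u_1,\dots,u_{i-1}$.

Outside a null set, $\mathcal T$ is a bijection with inverse $\mathcal T_{i,a,-\epsilon}$. Given the first $i$ rows, the later ones are uniformly distributed among the completions to a matrix in $\SO$, and the rotation carries a uniform completion to a uniform completion. Hence $\mathcal T$ preserves the measure obtained from $\PP$ by giving $g_i$, conditionally on $\mathcal G_{i-1}$, Lebesgue measure instead of its Gaussian law. The density of $\PP$ with respect to that measure is proportional to $e^{-|g_i|^2/2}$.

Let $B_{ia\epsilon}$ be the part of $B_i$ where $\sigma_U(i)=a$ and $g_{ia}$ has sign $\epsilon$. On this set, $|g_{ia}|>t$, and the following three statements hold.
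\begin{enumerate}
\item[(a)] We have $|\tilde g_i|^2=|g_i|^2-2t|g_{ia}|+t^2(P_i)_{aa}\le|g_i|^2$. Consequently, $\EE[F\circ\mathcal T^{-1}]\ge\EE F$ for every $F\ge0$ vanishing outside $B_{ia\epsilon}$.
\item[(b)] The coordinate $\tilde g_{ia}$ still has sign $\epsilon$, but column $a$ is no longer selected in row $i$. Indeed, if $b$ was the runner-up, then $|\tilde g_{ia}|-|\tilde g_{ib}|\le\gamma_i(g_i)-3t/4+t/4<0$.
\item[(c)] The angle of the rotation is at most $\arcsin(2t/\sqrt k)\le\pi t/\sqrt k$. So $U$ moves by a distance at most $\sqrt2\pi t/\sqrt k\le5t/\sqrt k$.
\end{enumerate}

\medskip\noindent\emph{Step 3: a transport inequality.}
Put $\eta:=5\ell t/\sqrt k$, and regard $s_\sigma$, $s$ and $\sigma_U$ as functions of $(U,\rho)$. Fix a point $y$ outside a suitable null set. Call $(i,a,\epsilon)$ \emph{active} if $z:=\mathcal T_{ia\epsilon}^{-1}y$ belongs to $B_{ia\epsilon}$.

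By (b), the first position where $\sigma_z$ differs from $\sigma_y$ is then $i$. Moreover $\sigma_z(i)=a$, and $\epsilon$ is the sign of $g_{ia}$ at $y$. Distinct active triples therefore give distinct permutations $\sigma_z$, all different from $\sigma_y$. By Lemma~\ref{l:soft} and (c),
\[
1-s(y)\ge\sum_{\text{active}}s_{\sigma_z}(y)\ge\sum_{\text{active}}(s(z)-\eta)_+ .
\]
Take expectations, and apply (a) to each $F=1_{B_{ia\epsilon}}(s-\eta)_+$. This yields
\begin{equation}\label{e:transport}
\EE(1-s)\ge\EE\big[N(s-\eta)_+\big].
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
We have $t\sqrt{\log k}=\eta x_0/(15k)$. Any $\eta>0$ with $\eta x_0\le15k$ is thus allowed, and gives $\lambda=c\eta x_0$.

First take $\eta=\min(1/2,1/x_0)$. Since $(1-s)+(s-\eta)_+\ge1/2$, inequality (\ref{e:transport}) implies $2\EE(1-s)\ge\frac12\PP[N\ge1]$. By (\ref{e:count}), $\bar p\ge c\min(1,x_0)$.

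For the second bound we may assume $x_0>1$. Take $\eta=x_0^{-1/2}$, which is allowed because $x_0\le k^2$, and $J=\lceil x_0^{1/4}\rceil$. By (\ref{e:count}) and (\ref{e:transport}),
\[
1-\bar p\le\EE s\le\eta+\PP[N<J]+\frac1J\le Cx_0^{-1/4}+ke^{-ck}\le Cx_0^{-1/4}.
\]
This completes the proof. \hfill$\square$

\subsection{Proof of Proposition \ref{p:prelim}}

By equivariance, take $\mu=0$ and $\Lambda=I$, and write $B$ for $\hat B$. Let $\phi$ be the characteristic function of $Z_1$, and put
\[
\xi:=\sqrt k\,\max_{|t|\le1}|\hat\phi(t)-\phi(t)|+\|\hat\Sigma-I\|.
\]
Apply the symmetrization and contraction inequalities (Ledoux and Talagrand 1991) to the $1$-Lipschitz functions $\cos-1$ and $\sin$. With independent random signs $\epsilon_i$, they bound the expected maximum by $C\,\EE|n^{-1}\sum\epsilon_iZ_i|\le C\sqrt{k/n}$. Also, $\EE\|n^{-1}\sum Z_iZ_i\tp-I\|^2\le(k^2+km_4)/n$ and $\EE|\bar Z|^2=k/n$. Hence $\EE\xi\le C'k/\sqrt n$.

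It therefore suffices to show that, when $\xi\le c'$, some $Q\in\mathcal Q$ satisfies $\|QB-I\|\le C'\xi$. The same bound, with a larger constant, then holds for $(QB)^{-1}-I=\hat\Lambda Q\tp-I$.

\medskip\noindent\emph{Step 1: approximate additivity.}
Since $\phi$ factorizes, $K(B)\le K(I)\le3\xi$. For small $\xi$, the singular values of $B$ thus lie in $[2/3,3/2]$, and
\begin{equation}\label{e:orth}
\|B\tp B-I\|=\|BB\tp-I\|\le6\xi .
\end{equation}
For $|t|\le1/2$ we have $|B\tp t|\le3/4$, and so
\[
|\phi(B\tp t)-\phi(B\tp t_S)\phi(B\tp t_{S^c})|\le6\xi/\sqrt k .
\]
Because $|\phi(v)-1|\le|v|^2/2$, the three values of $\phi$ are within $9/32$ of one. Both terms of the difference then lie in the disc $\{|z-1|\le2/3\}$, where the principal logarithm is $3$-Lipschitz. Thus $F(t):=\log\phi(B\tp t)=\sum_l\psi_l((B\tp t)_l)$ satisfies
\begin{equation}\label{e:add}
|F(t)-F(t_S)-F(t_{S^c})|\le18\xi/\sqrt k,\qquad|t|\le1/2 .
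\end{equation}

\medskip\noindent\emph{Step 2: isolating one source.}
We take finite differences, as in the classical proof of the Darmois--Skitovich theorem (Kagan et al.\ 1973). Let $a$ and $b$ be unit vectors supported on $S$ and $S^c$, respectively, and let $0<\delta\le1/16$. Put
\[
D(t):=F(t+\delta a+\delta b)-F(t+\delta a)-F(t+\delta b)+F(t).
\]
This operation annihilates $F(t_S)+F(t_{S^c})$. By (\ref{e:add}), $|D(t)|\le72\xi/\sqrt k$ for $|t|\le3/8$.

Assume that the exceptional index in (A2), if any, is $k$. Fix $j<k$, and choose $|x|\le1/4$ with $|\psi_j''(x)-\psi_j''(0)|\ge\eta_0$. Define $t_0$ by $B\tp t_0=xe_j$, so that $|t_0|\le3/8$. In $D(t_0)-D(0)$, all terms with $l\ne j$ cancel. With $y:=Be_j$, $\alpha:=\langle y,a\rangle$ and $\beta:=\langle y,b\rangle$,
\[
D(t_0)-D(0)=\delta^2\alpha\beta\int_0^1\!\!\int_0^1\big[\psi_j''(x+\delta u\alpha+\delta v\beta)-\psi_j''(\delta u\alpha+\delta v\beta)\big]\,du\,dv .
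\]
On $[-1,1]$, the characteristic function of $f_j$ has modulus at least $1/2$, so that $|\psi_j'''|\le C'$ there. Choose $\delta$, depending only on $m_4$ and $\eta_0$, so small that the integral has modulus at least $\eta_0/2$. Maximizing over $a$ and $b$ gives $|y_S|\,|y_{S^c}|\le C'\xi/\sqrt k$ for all $S$.

Averaging the square of this bound over all subsets $S$,
\[
\frac{C'\xi^2}{k}\ge\frac14\sum_{l\ne l'}y_l^2y_{l'}^2\ge\frac14|y|^2\Big(|y|^2-\max_ly_l^2\Big).
\]
Each of the first $k-1$ columns of $B$ is therefore within $C'\xi/\sqrt k$ of a coordinate axis.

\medskip\noindent\emph{Step 3: assembling the columns.}
By (\ref{e:orth}), those axes are distinct. Replace $B$ with a suitable $QB$, which leaves $B\tp B$ unchanged. We may then assume that the axis of column $j<k$ is that of $e_j$, and that all $B_{jj}\ge0$.

The off-diagonal entries in the first $k-1$ columns have sum of squares at most $C'\xi^2$. Since $|B_{jj}-1|\le|B_{jj}^2-1|$, it follows from (\ref{e:orth}) that $\sum_{j<k}|Be_j-e_j|^2\le C'\xi^2$. For the last column $y$, (\ref{e:orth}) gives $\sum_{j<k}\langle Be_j,y\rangle^2\le36\xi^2$, and hence $\sum_{j<k}y_j^2\le C'\xi^2$. It also gives $\big||y|^2-1\big|\le6\xi$, so that $|y_k-1|\le C'\xi$. Thus $\|B-I\|\le C'\xi$. \hfill$\square$

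\subsection{Proof of Proposition \ref{p:greedyup}}\label{s:up}

The first two lemmas are also used in Section~\ref{s:random}. The first is a relative perturbation bound of the type obtained by Li (1997).

\begin{lemma}\label{l:polar}
If $\Lambda$ is nonsingular and $\|E\|\le1/3$, then $\mathcal O(\Lambda(I+E))=\mathcal O(\Lambda)R$, with $R\in\SO$ and $\dist(I,R)\le3\|E\|$.
\end{lemma}

\begin{proof}
Write $\Lambda(I+tE)=O_tH_t$ in polar form, for $0\le t\le1$. Put $A:=O_t\tp\dot O_t$ and $F:=(I+tE)^{-1}E$. Differentiation gives $AH_t+\dot H_t=H_tF$. Subtracting the transpose, $AH_t+H_tA=H_tF-F\tp H_t$. In an orthonormal eigenbasis of $H_t$, with eigenvalues $\theta_a>0$, this reads
\[
A_{ab}=\frac{\theta_aF_{ab}-\theta_bF_{ba}}{\theta_a+\theta_b}.
\]
Hence $\|A\|\le\sqrt2\|F\|\le3\|E\|$. Integrate over $t$.
\end{proof}

\begin{lemma}\label{l:ave}
For a Lipschitz function $F$ on $\SO$ and $R\in\SO$,
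\[
\ave_{Q\in\mathcal Q}\int|F(UQ\tp RQ)-F(U)|\,dU\le\frac2k\dist(I,R)\int\|\nabla F\|\,dU .
\]
\end{lemma}

\begin{proof}
Write $R=e^A$ with $\|A\|=\dist(I,R)$. Integrate along $Ue^{tQ\tp AQ}$ and use the invariance of $dU$. The integral on the left is then at most $\int|\langle\nabla F,Q\tp AQ\rangle|\,dU$. For skew-symmetric $G$, and $Q$ with signs $\epsilon_a$ and permutation $\tau$,
\[
\langle G,Q\tp AQ\rangle=2\sum_{a<b}\epsilon_a\epsilon_bG_{ab}A_{\tau(a)\tau(b)}.
\]
The products $\epsilon_a\epsilon_b$ are orthonormal. The mean square over $\mathcal Q$ is thus $2\|G\|^2\|A\|^2/(k(k-1))$, which is at most $4\|G\|^2\|A\|^2/k^2$.
\end{proof}

\begin{lemma}\label{l:ties}
Let $\Gamma:=\min_{i\le k-1}\gamma_i(u_i)$. Then $\limsup_{\delta\downarrow0}\delta^{-1}\PP[\Gamma\le\delta]\le Ck^{3/2}\sqrt{\log k}$.
\end{lemma}

\begin{proof}
Fix $i$, and write $d=d_i\ge2$ and $P=P_i$. Let $H_i\in\mathcal G_{i-1}$ be the event that all entries of $P-(d/k)I$ are at most $d/(4k)$ in absolute value. For a fixed unit vector $v$, $|Pv|^2$ is distributed as $W$ in (F2). Taking $v=e_a$ and $v=(e_a\pm e_b)/\sqrt2$ gives $\PP(H_i^c)\le Ck^2e^{-cd}$.

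On $H_i$, and conditionally on $\mathcal G_{i-1}$, Lemma~\ref{l:gap} applies with $w=d/(2k)$ and $\EE M\le\sqrt{6w\log(2k)}$. The radius $\rho_i$ is independent of $U$, and is at most $2\sqrt d$ with probability at least $3/4$. Therefore
\[
\PP[H_i,\ \gamma_i(u_i)\le\delta]\le\tfrac43\,\PP[H_i,\ \gamma_i(g_i)\le2\sqrt d\,\delta]\le C\delta\sqrt{k\log k}+Ck\delta^2 .
\]
Summed over $i$, these terms have the required order.

It remains to treat $H_i^c$, which matters for the last rows. A coordinate of a uniform unit vector in $\R^d$, $d\ge2$, falls in $[-x,x]$ with probability at most $x\sqrt d$. Put $Y_v:=1/(\sqrt k|Pv|)$ for $v=(e_a\pm e_b)/\sqrt2$, and $H_{iab}:=H_i^c\cap\{a,b\in S_i\}$. A conditional union bound gives
\begin{equation}\label{e:bad}
\PP[H_i^c,\ \gamma_i(u_i)\le\delta]\le\delta\sqrt{dk}\sum_{a<b,\ \pm}\EE[1_{H_{iab}}Y_v].
\end{equation}

Let $j=2$ if $d\le3$, and $j=4$ otherwise. The variable $|Pv|^2$ stochastically dominates $\chi_j^2/(\chi_j^2+\chi_{k-j}^2)$, with independent chi-squares. So, for $y\ge1$,
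\[
\PP[Y_v>y]\le\PP\big[\chi_j^2\le2\chi_{k-j}^2/(ky^2)\big]\le Cy^{-j}.
\]
It follows that $\EE[1_HY_v]\le\int_0^\infty\min\{\PP(H),Cy^{-j}\}\,dy\le C\,\PP(H)^{1-1/j}$ for every event $H$. By symmetry between the columns, $S_i$ is a uniform subset of size $d$, so that $\PP[a,b\in S_i]\le d^2/k^2$. The right-hand side of (\ref{e:bad}) is thus at most
\[
C\delta\sqrt d\,k^{5/2}\min\{d^2/k^2,\ k^2e^{-cd}\}^{1-1/j}.
\]
Let $C_1$ be a large absolute constant. The rows with $d\in\{2,3\}$ contribute at most $C\delta k^{3/2}$. Those with $4\le d\le C_1\log k$ contribute at most $C\delta k\sum d^2\le C\delta k\log^3k$. The remaining ones contribute at most $C\delta$ in total. The sum is at most $C\delta k^{3/2}$.
\end{proof}

We now show that, for fixed $R\in\SO$ and Haar distributed $U$,
\begin{equation}\label{e:cross}
\PP[\sigma_{UR}\ne\sigma_U]\le C\sqrt{k\log k}\,\dist(I,R).
\end{equation}
The event is unaffected by changing the sign of a row of $U$, so it has the same probability for $U$ uniform on $\mathrm O(k)$. Right multiplication by $Q\in\mathcal Q$ relabels the columns of $U$ and $UR$ in the same way. The probability is therefore unchanged when $R$ is replaced with $Q\tp RQ$.

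Consider the $(2/\delta)$-Lipschitz functions
\[
F_{\sigma,\delta}(U):=\min\Big\{1,\ \delta^{-1}\Big(\min_{i<j}\big(|U_{i\sigma(i)}|-|U_{i\sigma(j)}|\big)\Big)_+\Big\}.
\]
Almost everywhere, $F_{\sigma,\delta}\to1_{\mathcal A_\sigma}$ as $\delta\downarrow0$, and $\sum_\sigma\|\nabla F_{\sigma,\delta}\|\le(2/\delta)1_{\{\Gamma\le\delta\}}$. Apply Lemma~\ref{l:ave} to each $F_{\sigma,\delta}$, sum over $\sigma$, and let $\delta\downarrow0$. The left-hand side tends to $2\PP[\sigma_{UR}\ne\sigma_U]$, and Lemma~\ref{l:ties} gives (\ref{e:cross}).

Finally, let $\Lambda=U$, and write $\hat\Lambda Q=U(I+E)$, with $Q$ attaining the minimum in Proposition~\ref{p:prelim}. The matrix $E$ depends only on the $Z_i$, and so is independent of $U$. If $\|E\|\le1/9$, then almost surely $\hat L=\Pi_0(UR)$, where $R=\mathcal O(I+E)$ and $\dist(I,R)\le3\|E\|<\pi/8$. In that case, failure requires $\sigma_{UR}\ne\sigma_U$. By (\ref{e:cross}) and Markov's inequality,
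\[
\bar p(\hat L;\Pi_0,f)\le C\sqrt{k\log k}\;\EE\min(1,\|E\|),
\]
and Proposition~\ref{p:prelim} completes the proof. \hfill$\square$

\subsection{Proofs of Lemma \ref{l:q} and Proposition \ref{p:random}}\label{s:random}

\begin{proof}[Proof of Lemma \ref{l:q}]
For $k$ below any fixed constant, take $q$ proportional to $h_+$. For large $k$, put $\tau:=(\log k/k)^{1/2}$ and $\beta:=30k\tau\le k/16$. Consider the matrix Fisher distribution $\nu\propto e^{\beta\tr U}dU$. The Hessian of $\tr U$ in direction $A$ is $\tr(UA^2)$, which is at most $\|A\|^2$ in absolute value. Hence (F1) applies to $\nu$ with $\kappa=k/8$.

We first locate the mean of $\nu$. Let $F_1:=\tr U$ and $F_2:=\tr U^2$. The orthonormal basis $A_{(ab)}:=(e_ae_b\tp-e_be_a\tp)/\sqrt2$, $a<b$, satisfies
\[
\sum A_{(ab)}^2=-\tfrac12(k-1)I,\qquad \sum A_{(ab)}UA_{(ab)}=\tfrac12(U\tp-F_1I).
\]
For the Laplacian $\Delta$ and the gradient, we obtain
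\begin{align*}
\Delta F_1&=-\tfrac12(k-1)F_1, & \|\nabla F_1\|^2&=\tfrac12(k-F_2)\le k,\\
\Delta F_2&=k-F_1^2-(k-1)F_2, & \|\nabla F_2\|^2&\le4k .
\end{align*}
Integration by parts gives $\EE_\nu[\Delta F+\beta\langle\nabla F_1,\nabla F\rangle]=0$ for smooth $F$. With $F=F_2$, this yields $(k-1)\EE_\nu F_2\le k(1+2\beta)$, so that $\EE_\nu F_2\le k/2$. With $F=F_1$, it yields
\[
(k-1)\EE_\nu F_1=\beta(k-\EE_\nu F_2)\ge\beta k/2 .
\]
Since $\nu$ is invariant under conjugation by $\mathcal Q$, it follows that $\EE_\nu U=\theta I$, with $\theta\ge\beta/(2k)=15\tau$.

By (F1), all entries of $U$ are within $7\tau$ of their means, except with probability at most $2k^{2-49/16}\le1/2$. Thus $\nu(h\ge\tau)\ge1/2$. Take $q$ proportional to $\min(1,h_+/\tau)\,d\nu/dU$. The integral of that function is at least $1/2$, and $h$ is $2$-Lipschitz. Hence
\[
\int\|\nabla q\|\,dU\le2\big(\beta\sqrt k+2/\tau\big)\le Ck\sqrt{\log k}.\qedhere
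\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:random}]
Almost surely, the $V_l$ with $T_l<\frac12\max q$ are dense in $\mathrm O(k)$. Every $U$ is then accepted by some pair. Acceptance is an open condition, so finitely many $l$ suffice by compactness. For $Q_0\in\mathcal Q$, we have $Q_\omega(\Lambda Q_0)=Q_0^{-1}Q_\omega(\Lambda)$, and hence $\Pi_\omega(\Lambda Q_0)=\Pi_\omega(\Lambda)$.

Fix $\Lambda$, and put $U:=\mathcal O(\Lambda)$. Almost surely, $T_l\ne q(V_l\tp UQ)$ for all $l$ and $Q$. Part (i) follows from the continuity of $q$ and $\mathcal O$.

For (ii), let $R$ be as in Lemma~\ref{l:polar}. For a single index $l$, let $\mathcal E_l$ be the event that some $(l,Q)$ accepts at least one of $U$ and $UR$. Let $\mathcal D_l\subset\mathcal E_l$ be the event that some $(l,Q)$ accepts exactly one of them. The two selections agree unless $\mathcal D_l$ occurs at the first $l$ for which $\mathcal E_l$ occurs. They therefore differ with probability at most $\PP(\mathcal D_1)/\PP(\mathcal E_1)$.

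Different $Q$'s accept $U$ on disjoint events, and $W=V_1\tp UQ$ is uniform on $\mathrm O(k)$. Hence
\[
\PP(\mathcal E_1)\ge\frac{|\mathcal Q|}{2\max q},\qquad
\PP(\mathcal D_1)\le\frac1{2\max q}\sum_{Q\in\mathcal Q}\int_{\SO}|q(WQ\tp RQ)-q(W)|\,dW .
\]
By Lemmas~\ref{l:q} and~\ref{l:ave}, the ratio is at most $C\sqrt{\log k}\,\dist(I,R)$. This proves (ii).

For (iii), write $\hat\Lambda Q_0=\Lambda(I+E)$, with $Q_0$ attaining the minimum in Proposition~\ref{p:prelim}. The matrix $E$ is independent of $\omega$. Suppose that $\|E\|\le1/3$, and that $Q_\omega$ takes the same value $Q$ at $\Lambda$ and at $\Lambda(I+E)$. Then
\[
\Lambda^{-1}\Pi_\omega(\hat\Lambda)=(I+E)Q,\qquad\Lambda^{-1}\Pi_\omega(\Lambda)=Q .
\]
Corresponding columns make angles at most $\arcsin(1/3)<\pi/8$, so that the estimator does not fail. By (ii) and Markov's inequality, the expected failure probability is at most $C\sqrt{\log k}\;\EE\min(1,\|E\|)$. Proposition~\ref{p:prelim} gives (iii).
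\end{proof}

\end{document}
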